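\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{On total positivity for the Lyapunov equation with a power of a companion matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Hurwitz companion matrix and a positive semidefinite forcing term, the
solution of the Lyapunov equation is known to have nonnegative entries, but its
minors of order two may be negative. We extend the positivity result to minors
of every order. For each real Hurwitz polynomial of degree $n$ and each real
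$p\ge1$, we consider a realization of the form $-(-C)^p$, with $C$ a companion
matrix. We prove that, in this realization, all the minors of order at most $p$
of the solution are nonnegative for every positive semidefinite forcing term.
The solution is totally positive for every such forcing term if and only if
$p\ge n-1$. The proof rests on a banded version of Fekete's criterion. It also
gives a class of positive semidefinite Cauchy-like matrices built from Schur
polynomials. Finally, for ordinary Hurwitz companion matrices with real
eigenvalues, we show that solving the Lyapunov equation repeatedly produces a
totally positive matrix, and that the worst-case number of steps is of order
$n^3$.
\end{abstract}

\section{Introduction}

A conjecture of L.~Fortuna, reported in \cite{Fer-lyap}, states that the
companion form forces the solution of the Lyapunov equation to be entrywise
nonnegative. The conjecture is now a theorem. In this paper we show that it is
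the first member of a sequence of results, one for each order of the minors.

Let $n\ge2$ and let
\[
a(s)=s^n+a_{n-1}s^{n-1}+\dots+a_0=\prod_{i=1}^n(s+\lambda_i),
\qquad \operatorname{Re}\lambda_i>0,
\]
be a real Hurwitz polynomial. Its companion matrix is
\begin{equation}\label{comp}
A:=\begin{bmatrix}
0&1&&0\\
\vdots&\ddots&\ddots&\\
0&\dots&0&1\\
-a_0&-a_1&\dots&-a_{n-1}
\end{bmatrix}.
\end{equation}
Given a real matrix $Q=Q\tp\succeq0$, let $X$ solve $XA+A\tp X=-Q$. Ferrante
\cite{Fer-lyap} proved that the entries of $X$ are nonnegative when the
$\lambda_i$ are real, by means of the Cauchy-like matrices of
\cite{Fer-cauchy}. Wang, Colaneri and Chen \cite{WCC} removed the assumption on
the spectrum, by an induction on the coefficients of an adjugate matrix. They
also showed that the entries are positive when $Q\succ0$.

Nonnegativity of the entries is the weakest of a scale of properties. As in
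\cite{Pinkus}, we call a matrix \emph{totally positive of order $k$} if its
minors of order at most $k$ are nonnegative, and \emph{totally positive} if all
its minors are nonnegative. These properties govern the number of sign changes
that a linear map can produce; see \cite{GS} for their role in systems theory.
In \cite{Fer-lyap}, total positivity of $X$ is obtained when the spectrum is
real and $Q=qq\tp$, with $q$ in a cone generated by eigenvectors of $A\tp$. An
example with $n=3$ in the same paper shows that, for general $Q$, even order
two fails.\footnote{In that example the negative minor is the one in the
upper-right corner. The upper-left one, indicated in \cite{Fer-lyap}, is a
principal minor of a positive semidefinite matrix.} That paper also asks
whether other structured realizations exhibit similar phenomena. We therefore
leave $Q$ free and consider the following problem.

\begin{question}\label{question}
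Given $k$, is there a variant of the companion form, available for every
Hurwitz polynomial, in which the solution of the Lyapunov equation is totally
positive of order $k$ for every $Q\succeq0$?
\end{question}

All powers below, of numbers and of matrices, are principal powers. For a real
number $p\ge1$, let $C$ be the companion matrix of the real polynomial
\[
c(s):=\prod_{i=1}^n\bigl(s+\lambda_i^{1/p}\bigr),
\]
and set
\begin{equation}\label{Ap}
A_p:=-(-C)^p .
\end{equation}
The matrix $A_p$ is real and its characteristic polynomial is $a(s)$. It is
non-derogatory, because $C$ is a polynomial in $A_p$. Hence it is similar to
$A_1=A$. For integer $p$, the first $n-p$ equations of $\dot x=A_px$ are
$\dot x_i=(-1)^{p+1}x_{i+p}$, so that the shift by one place in (\ref{comp})
becomes a shift by $p$ places. Our main result concerns the equation
\begin{equation}\label{lyap}
XA_p+A_p\tp X=-Q .
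\end{equation}

\begin{theorem}\label{main}
Let $a(s)$ be a real Hurwitz polynomial of degree $n\ge2$, let $p\ge1$, and let
$X$ be the solution of (\ref{lyap}).
\begin{enumerate}
\item[(i)] For every $Q\succeq0$, all the minors of $X$ of order at most $p$ are
nonnegative. They are positive if $Q\succ0$.
\item[(ii)] $X$ is totally positive for every $Q\succeq0$ if and only if
$p\ge n-1$.
\item[(iii)] Let $k:=\lfloor p\rfloor+1\le n-1$. If $a(s)$ has a real zero, or
if $k$ is odd, then for some $Q\succeq0$ the matrix $X$ has a negative minor of
order $k$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) with $p=k$ answers Question \ref{question}, with an exponent that does
not depend on $n$. For $p=1$ it is the result of \cite{WCC}, which we do not
use. As an example, for $a(s)=(s+1)^3$ we have
\[
A_2=\begin{bmatrix}0&0&-1\\1&3&3\\-3&-8&-6\end{bmatrix},
\]
and every quadratic Lyapunov function of $\dot x=A_2x$ has a totally positive
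matrix. Notice that the zeros of $c(s)$ lie in a sector of half-angle
$\pi/(2p)$ around the negative axis. That a narrower sector gives positivity of
higher order is a classical idea for Toeplitz matrices, due to Schoenberg
\cite{Schoenberg}.
\end{remark}

Two further results follow. In Section \ref{sec-cauchy} we extend the theorem of
\cite{Fer-cauchy} from elementary symmetric polynomials to Schur polynomials.
In Section \ref{sec-iter} we return to the matrix (\ref{comp}), with real
eigenvalues, and determine up to a constant factor how many times the Lyapunov
equation must be iterated, in the worst case, to reach total positivity.

\section{Problem simplification}

We write $\sym(M):=\frac12(M+M\tp)$. The submatrix of $M$ with rows in $I$ and
columns in $J$, both in increasing order, is $M[I,J]$.

The solution of (\ref{lyap}) depends continuously on $Q$. To prove (i), it is
therefore enough to consider $Q\succ0$. In this case $X\succ0$, and it is
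convenient to work with the inverse. For any $X\succ0$ and any companion matrix
$C$, set
\begin{equation}\label{TPY}
T:=-C,\qquad P:=X^{-1},\qquad Y:=D_\pm PD_\pm,
\end{equation}
where $D_\pm:=\diag(1,-1,1,\dots)$. By Jacobi's formula for the minors of the
inverse,
\begin{equation}\label{jacobi}
\det X[I,J]=\det X\cdot\det Y[J^c,I^c],
\end{equation}
where complements are taken in $\{1,\dots,n\}$. Thus the minors of $X$ of order
at most $k$ correspond to the minors of $Y$ of order at least $n-k$.

The companion structure enters as follows. For a $\nu\times\nu$ matrix $Y$ and
$0\le j\le\nu-1$, denote its lower-left block of size $\nu-j$ by
\[
Y_{(j)}:=[\,Y_{i+j,\,l}\,]_{i,l=1}^{\nu-j}.
\]
If $e_i$ is the $i$-th canonical vector, then $e_i\tp C^j=e_{i+j}\tp$ for
$i+j\le n$. Hence the matrices (\ref{TPY}) satisfy
\begin{equation}\label{shift}
Y_{i+j,\,l}=[D_\pm T^jPD_\pm]_{il},\qquad i+j\le n .
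\end{equation}
In particular, $Y_{(j)}$ is a principal submatrix of $D_\pm T^jPD_\pm$.

\section{Preliminaries}

We first recall a classical property of fractional powers, see \cite{Kato}.

\begin{lemma}\label{frac}
Let $P\succ0$ and $B$ be real matrices with $\sym(BP)\succ0$. Then
$\sym(B^\tau P)\succ0$ for all $\tau\in[0,1]$.
\end{lemma}
\begin{proof}
The eigenvalues of $B$ have positive real part. For $0<\tau<1$ we thus have
\[
B^\tau=\frac{\sin\pi\tau}{\pi}\int_0^\infty t^{\tau-1}BR_t\,dt,
\qquad R_t:=(tI_n+B)^{-1},
\]
and $\sym(BR_tP)=R_t\bigl(t\sym(BP)+BPB\tp\bigr)R_t\tp\succ0$.
\end{proof}

Next we recall two determinantal identities, see \cite[Chapter 1]{Pinkus}. Fix a
matrix $Y$ and write $[I,J]:=\det Y[I,J]$. We abbreviate $S\cup\{a\}$ to $Sa$
and $S\cup\{a,b\}$ to $Sab$. Let $|I_0|=|J_0|$, let $i<i'$ be outside $I_0$, and
let $j<j'$ be outside $J_0$. Sylvester's identity reads
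\begin{equation}\label{sylv}
[I_0i,J_0j]\,[I_0i',J_0j']
=[I_0,J_0]\,[I_0ii',J_0jj']+[I_0i,J_0j']\,[I_0i',J_0j].
\end{equation}
Let $I'\subset I$ with $|I|=|I'|+1=|S|+2$, and let $a<b<c$ be outside $S$. The
three-term Pl\"ucker relation reads
\begin{equation}\label{pluck}
[I',Sb]\,[I,Sac]=[I',Sa]\,[I,Sbc]+[I',Sc]\,[I,Sab].
\end{equation}

\begin{definition}
A \emph{hole} of a finite set $I$ of integers is an integer that lies between
$\min I$ and $\max I$ and does not belong to $I$. The number of holes is denoted
by $d(I)$. If $d(I)=0$, we say that $I$ is an \emph{interval}.
\end{definition}

Fekete's criterion \cite{Fekete,Pinkus} says that all the minors of a matrix are
positive as soon as this is true of those indexed by two intervals. The
following lemma is the key step of the paper. It describes what remains of the
criterion when the assumption is made only in a band around the diagonal. The
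induction on the number of holes is the one used for the classical criterion,
which is the case $k=\nu-1$.

\begin{lemma}\label{band}
Let $Y\in\R^{\nu\times\nu}$ and let $k\ge1$ be an integer. Assume that
$[I,J]>0$ for all intervals $I,J$ of equal size with $|\min I-\min J|\le k$.
Then all the minors of $Y$ of order at least $\nu-k$ are positive.
\end{lemma}
\begin{proof}
We use induction on $\nu$, the case $\nu=1$ being trivial. Call a minor
\emph{short} if both its index sets avoid $1$, or both avoid $\nu$. The
assumption is inherited by the principal submatrices indexed by
$\{2,\dots,\nu\}$ and by $\{1,\dots,\nu-1\}$. Hence all the short minors of
order at least $\nu-1-k$ are positive.

We now prove that $[I,J]>0$ whenever $m:=|I|=|J|\ge\nu-k$, by a second induction
on $d(I)+d(J)$. If this number is zero, then $I$ and $J$ are intervals with
$|\min I-\min J|\le\nu-m\le k$, and the assumption applies. Otherwise
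$2\le m<\nu$, the short minors of order $m-1$ are positive, and there are two
cases.

Suppose that $I$ has a hole $i$ and $J$ has a hole $j$. Apply (\ref{sylv}) with
\[
i':=\max I,\quad j':=\max J,\quad I_0:=I\setminus\{i'\},\quad
J_0:=J\setminus\{j'\}.
\]
The second factor on the left is $[I,J]$. The minor $[I_0,J_0]$ is short and has
order $m-1$. The sets $I_0i$ and $I_0ii'$ have fewer holes than $I$, and the
sets $J_0j$ and $J_0jj'$ have fewer holes than $J$. So the four remaining
minors, whose orders are $m$ or $m+1$, are positive by the second induction.
It follows that $[I,J]>0$.

Suppose that only one of the two sets has a hole. Up to interchanging rows and
columns, $I$ is an interval and $J$ has a hole $b$. Since $m<\nu$, the interval
$I$ contains at most one of the indices $1$ and $\nu$. Hence there is a set
$I'\subset I$ of size $m-1$ that avoids both. Apply (\ref{pluck}) with
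\[
a:=\min J,\quad c:=\max J,\quad S:=J\setminus\{a,c\}.
\]
Again, the second factor on the left is $[I,J]$. The sets $Sa$ and $Sb$ avoid
$\nu$, and $Sc$ avoids $1$. So the three minors with rows $I'$ are short and
have order $m-1$. The sets $Sbc$ and $Sab$ have fewer holes than $J$, so
$[I,Sbc]$ and $[I,Sab]$ are positive. It follows that $[I,J]>0$.
\end{proof}

We shall use the lemma in the following form.

\begin{lemma}\label{blocks}
Let $Y=Y\tp\in\R^{\nu\times\nu}$ and $1\le k\le\nu-1$. If
$\sym(Y_{(j)})\succ0$ for $j=0,\dots,k$, then all the minors of $Y$ of order at
least $\nu-k$ are positive. If $\sym(Y_{(j)})\succeq0$ for $j=0,\dots,k$, then
they are nonnegative.
\end{lemma}
\begin{proof}
A real matrix with positive definite symmetric part has no eigenvalue in
$(-\infty,0]$, so its determinant is positive. The same applies to its principal
submatrices. Up to transposition, a minor of $Y$ indexed by intervals with
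$|\min I-\min J|=j$ is a principal minor of $Y_{(j)}$. The first claim thus
follows from Lemma \ref{band}.

For the second, let $H:=[1/(i+l-1)]$ be the Hilbert matrix. Each $H_{(j)}$ is the
Gram matrix of $1,t,t^2,\dots$ for the weight $t^j$ on $[0,1]$, so
$H_{(j)}\succ0$. Apply the first claim to $Y+\varepsilon H$ and let
$\varepsilon\downarrow0$.
\end{proof}

\section{Proof of the main result}

We begin with (i). Let $Q\succ0$, let $k:=\min\{\lfloor p\rfloor,n-1\}$, and use
the notation (\ref{TPY}). Multiplying (\ref{lyap}) by $P$ on both sides, we get
\begin{equation}\label{lyapP}
2\sym(T^pP)=PQP\succ0 .
\end{equation}
The eigenvalues of $T$ have arguments in $(-\frac{\pi}{2p},\frac{\pi}{2p})$, so
$(T^p)^{j/p}=T^j$. Lemma \ref{frac} then gives
\[
\sym(T^jP)\succ0,\qquad j=0,\dots,k .
\]
By (\ref{shift}), $\sym(Y_{(j)})\succ0$ for the same values of $j$. By Lemma
\ref{blocks}, the minors of $Y$ of order at least $n-k$ are positive. By
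(\ref{jacobi}), so are the minors of $X$ of order at most $k$. Since also
$\det X>0$, this proves (i) and the ``if'' part of (ii).

For the remaining claims we need a partial converse of this argument.

\begin{lemma}\label{conv}
Let $C$ be an $n\times n$ companion matrix and let $1\le k\le n-1$. Let
$\mathcal X$ be a set of positive definite matrices that is invariant under
$X\mapsto f(C)\tp Xf(C)$, for every real polynomial $f$ with $f(C)$ invertible.
With the notation (\ref{TPY}), assume that $Y_{k+1,1}\ge0$ for all
$X\in\mathcal X$. Then $\sym(T^kP)\succeq0$, or equivalently
$\sym(XT^k)\succeq0$, for all $X\in\mathcal X$.
\end{lemma}
\begin{proof}
By (\ref{shift}), $Y_{k+1,1}=e_1\tp T^kPe_1$. Given $y\in\R^n$, let
$f(s):=\sum_i y_is^{i-1}$, so that $e_1\tp f(C)=y\tp$. For a dense set of vectors
$y$ the matrix $f(C)$ is invertible, and its inverse is again a polynomial in
$C$. Then $f(C)Pf(C)\tp$ is the inverse of an element of $\mathcal X$, and hence
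\[
y\tp T^kPy=e_1\tp T^kf(C)Pf(C)\tp e_1\ge0 . \qedhere
\]
\end{proof}

Assume now that $p<n-1$ and set $k:=\lfloor p\rfloor+1\le n-1$. We claim that
\begin{equation}\label{neg}
Y_{k+1,1}<0\quad\text{for some } Q\succ0 .
\end{equation}
Suppose not, and apply Lemma \ref{conv} to the set of the solutions of
(\ref{lyap}) with $Q\succ0$. By (\ref{lyapP}) and Lyapunov's theorem, their
inverses are exactly the symmetric matrices $P$ with $\sym(T^pP)\succ0$. Passing
to the closure, we obtain, for all symmetric $P$,
\begin{equation}\label{impl}
\sym(T^pP)\succeq0\quad\Longrightarrow\quad\sym(T^kP)\succeq0 .
\end{equation}

Let the columns of $W\in\R^{n\times2}$ be a basis of a $T$-invariant plane, so
that $TW=WT_0$. Write $\log T_0=(\log\rho)I_2+L$, with $\rho>0$ and $L$ real and
traceless. Since $T$ is non-derogatory, $L\ne0$. The eigenvalues of $L$ are
$\pm\omega$, where either $\omega\ge0$, or $\omega=\ii\varphi$ with
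$0<\varphi<\pi/(2p)$. Two non-scalar real $2\times2$ matrices with the same
eigenvalues are similar. We can therefore choose the basis so that
\[
L=\begin{bmatrix}0&\omega\coth(p\omega/2)\\ \omega\tanh(p\omega/2)&0\end{bmatrix};
\]
for $\omega=0$, this and the next expressions are understood as limits. We have
$T_0^t=\rho^t\bigl(\cosh(t\omega)I_2+\omega^{-1}\sinh(t\omega)L\bigr)$, so the
eigenvalues of $\sym(T_0^t)$ are
\[
\rho^t\bigl(\cosh(t\omega)\pm\sinh(t\omega)\coth(p\omega)\bigr)
=\rho^t\,\frac{\sinh((p\pm t)\omega)}{\sinh(p\omega)} .
\]
For $t=p$ both are nonnegative. For $t=k$ the second one is negative, because
$0<k-p\le1$. With $P:=WW\tp$ we have $\sym(T^tP)=W\sym(T_0^t)W\tp$, which
contradicts (\ref{impl}). This proves (\ref{neg}). By (\ref{jacobi}), the
corresponding $X$ has a negative minor of order $n-1$, and the proof of (ii) is
complete.

It remains to prove (iii). Under either assumption, $c(s)$ has a real monic
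factor $\hat c(s)$ of degree $k+1$. Write $c=g\hat c$ and note that $g(0)>0$. Let
$\hat C$ be the companion matrix of $\hat c$ and $\hat A_p:=-(-\hat C)^p$. By
(\ref{neg}) and (\ref{jacobi}) in dimension $k+1$, there is $\hat Q\succ0$ such
that the solution of $\hat X\hat A_p+\hat A_p\tp\hat X=-\hat Q$ satisfies
\[
\det\hat X[\{1,\dots,k\},\{2,\dots,k+1\}]<0 .
\]
Let $F\in\R^{n\times(k+1)}$ represent multiplication by $g(s)=\sum_ig_is^i$ in the
monomial bases, that is, $F_{ij}=g_{i-j}$. Since $C\tp$ represents multiplication
by $s$ modulo $c(s)$, we have $C\tp F=F\hat C\tp$, and hence
$A_p\tp F=F\hat A_p\tp$. Thus $X:=F\hat XF\tp$ solves (\ref{lyap}) with
$Q:=F\hat QF\tp\succeq0$.

The first $k$ rows of $F$ consist of a triangular block with diagonal entries
$g(0)$, followed by a zero column. The last $k$ rows consist of a zero column,
followed by a triangular block with unit diagonal. Therefore the minor of order
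$k$ in the upper-right corner of $X$ equals
\[
g(0)^k\det\hat X[\{1,\dots,k\},\{2,\dots,k+1\}]<0 .
\]
Theorem \ref{main} is proved.

\section{Cauchy-like matrices and Schur polynomials}\label{sec-cauchy}

Given integers $\alpha_1\ge\dots\ge\alpha_r\ge0$, the \emph{Schur polynomial}
associated with the partition $\alpha=(\alpha_1,\dots,\alpha_r)$ is
\[
s_\alpha(x_1,\dots,x_r):=
\frac{\det\bigl[x_i^{\,\alpha_{r+1-l}+l-1}\bigr]_{i,l=1}^r}
{\det\bigl[x_i^{\,l-1}\bigr]_{i,l=1}^r}.
\]
It is positive when its arguments are positive. Given $\mu_1,\dots,\mu_n$ and
$r=n-1$, we denote by $s_\alpha^{(i)}$ its value at the numbers $\mu_l$,
$l\ne i$.

\begin{theorem}\label{cauchy}
Let $\mu_1,\dots,\mu_n>0$. Let $\alpha$ and $\beta$ be partitions with at most
$n-1$ parts, and set $r_i:=s_\alpha^{(i)}/s_\beta^{(i)}$. If
$p\ge\max\{1,\alpha_1,\beta_1\}$, then
\[
\left[\frac{r_i+r_j}{\mu_i^p+\mu_j^p}\right]_{i,j=1}^n\succeq0 .
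\]
\end{theorem}
\begin{proof}
By continuity we may take the $\mu_i$ distinct. After a congruence with
$\diag(s_\beta^{(i)})$, we have to show that, for every $z\in\R^n$,
\begin{equation}\label{qf}
\sum_{i,j=1}^n\frac{z_iz_j\,s_\alpha^{(i)}s_\beta^{(j)}}{\mu_i^p+\mu_j^p}\ge0 .
\end{equation}
Let $\Delta_i\neq0$ be the Vandermonde determinant of the nodes $\mu_l$,
$l\ne i$, and let $w_i:=(-1)^iz_i/\Delta_i$. For $\varepsilon>0$ set
\[
\Lambda:=\diag(\mu_i),\qquad
K:=\left[\frac{w_iw_j}{\mu_i^p+\mu_j^p}\right]+\varepsilon I_n .
\]
Then $K\Lambda^p+\Lambda^pK=ww\tp+2\varepsilon\Lambda^p\succ0$. Hence $K\succ0$,
and $P:=K^{-1}$ satisfies $\sym(\Lambda^pP)\succ0$. By Lemma \ref{frac},
$\sym(\Lambda^jP)\succ0$ for $0\le j\le k:=\lfloor p\rfloor$.

Let $\nu:=n-1+k$, let $V:=[\mu_i^{l-1}]\in\R^{n\times\nu}$, and let
$Y:=V\tp PV$. If $V_j$ consists of the first $\nu-j$ columns of $V$, then
$Y_{(j)}=V_j\tp\Lambda^jPV_j$. By Lemma \ref{blocks}, the minors of $Y$ of order
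$\nu-k=n-1$ are nonnegative. Consider the sets
\[
I:=\{\alpha_{n-l}+l:1\le l\le n-1\},\qquad J:=\{\beta_{n-l}+l:1\le l\le n-1\},
\]
which are contained in $\{1,\dots,\nu\}$. The minor of $V$ with columns $I$ and
without row $i$ is $\Delta_is_\alpha^{(i)}$, and similarly for $J$ and $\beta$.
The minor of $P$ without row $i$ and column $j$ is $(-1)^{i+j}K_{ij}\det P$. The
Cauchy--Binet formula gives
\[
0\le\frac{\det Y[I,J]}{\det P}
=\sum_{i,j=1}^n(-1)^{i+j}\Delta_i\Delta_j\,s_\alpha^{(i)}s_\beta^{(j)}K_{ij}.
\]
Letting $\varepsilon\downarrow0$ on the right, we obtain (\ref{qf}).
\end{proof}

\begin{remark}
The Schur polynomials with $\alpha_1\le1$ are the elementary symmetric
polynomials, so the case $p=1$ is \cite[Theorem 1.1]{Fer-cauchy}. The bound on
$p$ cannot be lowered in general. Indeed, take $n=2$, $\alpha=(k)$, $\beta=(0)$,
$\mu_1=e^{x}$ and $\mu_2=e^{-x}$, with $x\ne0$. The determinant of the matrix is
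$1-\cosh^2(kx)/\cosh^2(px)$, which is negative for $0<p<k$.
\end{remark}

\section{Iterated Lyapunov equations}\label{sec-iter}

We now keep the companion matrix (\ref{comp}) and use each solution as the next
forcing term:
\[
X_0:=Q,\qquad X_NA+A\tp X_N=-X_{N-1},\quad N\ge1 .
\]
The result is the matrix of a time-weighted quadratic cost,
\begin{equation}\label{XN}
X_N=\int_0^\infty\frac{t^{N-1}}{(N-1)!}\,e^{A\tp t}Qe^{At}\,dt .
\end{equation}
To study it we need an estimate for exponential sums. Its proof uses the
interpolation device of Tur\'an \cite{Turan}.

\begin{lemma}\label{turan}
Let $f(\xi)=\sum_{j=1}^nz_je^{\ii x_j\xi}$, with $z_j\in\mathbb C$ and
$x_j\in\R$. Let $k\ge2$, $M\ge63nk^2$ and $w(\xi):=\xi^Me^{-\xi}$. Then
\[
\int_0^\infty\xi|f|^2w\,d\xi\le M\Bigl(1+\frac1k\Bigr)\int_0^\infty|f|^2w\,d\xi .
\]
\end{lemma}
\begin{proof}
Set $\ell:=M/(6k)$ and $\zeta_j:=e^{\ii x_j\ell/n}$. Let
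$\sum_{m<n}b_m\zeta^m$ be the remainder of the division of $\zeta^{2n}$ by
$\prod_j(\zeta-\zeta_j)$. By Newton's interpolation formula, it equals
$\sum_{m<n}h_m\prod_{j\le m}(\zeta-\zeta_j)$, where $h_m$ is the sum of the
$\binom{2n}{m}$ monomials of degree $2n-m$ in $\zeta_1,\dots,\zeta_{m+1}$.
Therefore
\[
\sum_{m<n}|b_m|\le\sum_{m<n}\binom{2n}{m}2^m\le R:=\frac{8^n}{2}.
\]
With $t_m:=(2n-m)\ell/n\in[\ell,2\ell]$, we have
$f(\xi)=\sum_{m<n}b_mf(\xi-t_m)$, and so
\begin{equation}\label{extrap}
|f(\xi)|^2\le R\sum_{m<n}|b_m|\,|f(\xi-t_m)|^2 .
\end{equation}

On $[M+3\ell,\infty)$ we have $-w'/w=1-M/\xi\ge1/(2k+1)$. Moreover,
\[
\frac{\ell}{2k+1}\ge\frac{M}{15k^2}\ge4.2\,n>n\log64 .
\]
Hence $w(\xi)\le64^{-n}w(\xi-t_m)$ for $\xi\ge\xi_1:=M+5\ell$. Let
\[
S:=\int_0^\infty|f|^2w\,d\xi,\qquad
E:=\int_{\xi_1}^\infty(\xi-\xi_1)|f|^2w\,d\xi .
\]
We insert in $E$ the bound on $w$, the bound (\ref{extrap}), and the inequality
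$\xi-\xi_1\le\max\{\xi-t_m-\xi_1,0\}+2\ell$. This gives
\[
E\le R^2\,64^{-n}(E+2\ell S)=\tfrac14(E+2\ell S),
\]
so that $E\le\ell S$. Finally,
$\int_0^\infty\xi|f|^2w\,d\xi\le\xi_1S+E\le(M+6\ell)S$.
\end{proof}

\begin{theorem}\label{iter}
Let $A$ be a Hurwitz companion matrix of size $n\ge2$ with only real
eigenvalues.
\begin{enumerate}
\item[(i)] Let $k\ge1$ be an integer. If $N\ge64nk^2$, then $X_N$ is totally
positive of order $k$ for every $Q\succeq0$. In particular, $X_N$ is totally
positive if $N\ge64n(n-1)^2$.
\item[(ii)] If $a(s)=(s+1)^n$, $N\ge1$, and $X_N$ is totally positive for every
$Q\succeq0$, then $N\ge(n-1)^3-n+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $T:=-A$. The matrix $-T^k$ is the matrix (\ref{Ap}) associated with $p=k$
and with the polynomial $\prod_i(s+\lambda_i^k)$. By Theorem \ref{main}, claim
(i) follows once we show that $\sym(X_NT^k)\succeq0$. This is clear for $k=1$,
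so let $k\ge2$.

By continuity we may take the $\lambda_i$ distinct. Let $v_1,\dots,v_n$ be a real
basis with $A\tp v_i=-\lambda_iv_i$, and write
$Q=\sum_{i,j}\Gamma_{ij}v_iv_j\tp$, where $\Gamma\succeq0$. By (\ref{XN}),
\[
2\sym(X_NT^k)=\sum_{i,j}\Gamma_{ij}G_{ij}v_iv_j\tp,\qquad
G_{ij}:=\frac{\lambda_i^k+\lambda_j^k}{(\lambda_i+\lambda_j)^N}.
\]
By the Schur product theorem, it is enough to prove that $G\succeq0$. Writing
$\lambda_i=e^{2x_i}$, we see that $G$ is diagonally congruent to
$[\phi(x_i-x_j)]$, where $\phi(x):=\cosh(kx)/\cosh^Nx$. The product formula for
the hyperbolic cosine gives
\[
\phi(x)=\prod_{l=1}^\infty
\Bigl|\psi\Bigl(\frac{2x}{(2l-1)\pi}\Bigr)\Bigr|^2,\qquad
\psi(x):=\frac{1-\ii kx}{(1-\ii x)^N}.
\]
Using the Schur product theorem again, we are left to show that the Hermitian
matrix $[\psi(x_i-x_j)]$ is positive semidefinite for all real $x_1,\dots,x_n$.
Since $1-\ii kx=k(1-\ii x)-(k-1)$, we have
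\[
\psi(x)=\frac1{(N-1)!}\int_0^\infty e^{\ii x\xi}
\bigl(k(N-1)-(k-1)\xi\bigr)\xi^{N-2}e^{-\xi}\,d\xi .
\]
Take $f$ and $w$ as in Lemma \ref{turan}, with $M:=N-2\ge63nk^2$. Then
\[
(N-1)!\sum_{i,j}z_i\bar z_j\psi(x_i-x_j)
=\int_0^\infty\bigl(k(M+1)-(k-1)\xi\bigr)|f|^2w\,d\xi .
\]
This is nonnegative by the lemma, because $(k-1)(1+1/k)<k$. The last statement
of (i) is the case $k=n-1$, together with $\det X_N\ge0$.

To prove (ii), let $k:=n-1$. By (\ref{jacobi}) and (\ref{XN}), Lemma \ref{conv}
applies, with $C=A$, to the set of the matrices $X_N$ with $Q\succ0$. Hence
$\sym(X_NT^k)\succeq0$ for all $Q\succ0$ and, by continuity, for
$Q=e_1e_1\tp$.

Identify $x\in\R^n$ with the polynomial $u$ of degree at most $n-1$ defined by
$e_1\tp e^{At}x=e^{-t}u(2t)$. This is a linear bijection, under which $T$ becomes
$u\mapsto u-2u'$. For $Q=e_1e_1\tp$, the bilinear form of $X_N$ becomes a
positive multiple of
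\[
\langle u,v\rangle:=\int_0^\infty u(t)v(t)\,t^{N-1}e^{-t}\,dt .
\]
Let $u_m$ be the corresponding orthonormal Laguerre polynomials, with leading
coefficients $\bigl(m!\,(m+N-1)!\bigr)^{-1/2}$. Modulo polynomials of degree less
than $n-2$, we have $T^ku_{n-2}\equiv u_{n-2}$ and
\[
T^ku_{n-1}\equiv u_{n-1}-2k\gamma\,u_{n-2},\qquad
\gamma:=\sqrt{\frac{n-1}{N+n-2}} .
\]
For $u:=u_{n-1}+u_{n-2}$ we obtain $0\le\langle T^ku,u\rangle=2-2k\gamma$, that
is, $N+n-2\ge(n-1)^3$.
\end{proof}

\section{Conclusion}

Every real Hurwitz polynomial has a realization $A_p$ in which the solution of
the Lyapunov equation is totally positive of order $\lfloor p\rfloor$ for all
$Q\succeq0$. Fortuna's conjecture is the case $p=1$, and total positivity for
all $Q\succeq0$ sets in exactly at $p=n-1$. The reason is that the Lyapunov
inequality controls the contiguous minors of $D_\pm X^{-1}D_\pm$ in a band around
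the diagonal, and Lemma \ref{band} passes from these to all its minors of high
order. For ordinary companion matrices with real eigenvalues, total positivity
is reached by iteration, in a number of steps whose worst-case value lies
between $(n-1)^3-n+2$ and $64n(n-1)^2$.

We have not decided whether Theorem \ref{main}(iii) holds when $k$ is even and
$a(s)$ has no real zero. Nor do we know the best constant in Theorem \ref{iter},
or whether, for fixed $k\ge2$, the number of iterations can be bounded
independently of $n$.

\begin{thebibliography}{9}

\bibitem{Fekete}
M.~Fekete and G.~P\'olya, ``\"Uber ein Problem von Laguerre,''
\emph{Rend. Circ. Mat. Palermo}, vol.~34, pp.~89--120, 1912.

\bibitem{Fer-lyap}
A.~Ferrante, ``On the Lyapunov equation with the state matrix in companion
form,'' arXiv:2606.16492, 2026.

\bibitem{Fer-cauchy}
A.~Ferrante, ``On the positivity of a class of Cauchy-like matrices,''
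arXiv:2606.11100, 2026.

\bibitem{GS}
C.~Grussler and R.~Sepulchre, ``Variation diminishing linear time-invariant
systems,'' arXiv:2006.10030, 2020.

\bibitem{Kato}
T.~Kato, ``Fractional powers of dissipative operators,''
\emph{J. Math. Soc. Japan}, vol.~13, pp.~246--274, 1961.

\bibitem{Pinkus}
A.~Pinkus, \emph{Totally Positive Matrices}. Cambridge University Press, 2010.

\bibitem{Schoenberg}
I.~J. Schoenberg, ``On the zeros of the generating functions of multiply
positive sequences and functions,'' \emph{Ann. of Math.}, vol.~62,
pp.~447--471, 1955.

\bibitem{Turan}
P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}. Wiley,
1984.

\bibitem{WCC}
M.~Wang, P.~Colaneri, and J.~Chen, ``Elementwise positivity of the solution to
Lyapunov equation for Hurwitz companion matrices,'' arXiv:2609.11651, 2026.

\end{thebibliography}

\end{document}
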